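# Degree limits of border basis computation with gradient-weighted normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-weighted normalization measures a polynomial with weights computed from the input points. We ask whether a fixed polynomial can nevertheless be approximately vanishing for *every* set of points in $[-R,R]^n$, and at which degree this starts. Let $\epsilon$ be the tolerance and $L=\log(R/\epsilon)$. For fixed $n$ and $L\to\infty$, we prove that the highest possible degree in the order ideal of a gradient-weighted approximate border basis is $(4/\pi^2)L^2+O(L\log L)$. We also determine how the highest power of a variable depends on the number of points. Polynomials that vanish approximately for all inputs appear earlier in high dimension. As $L\to\infty$ and then $n\to\infty$, their least degree is $(6/\pi^2+o(1))L^2/\log n$. The same asymptotic gives the largest degree below which the approximate Buchberger–Möller algorithm can avoid reporting a relation. Finally, under a first-order robustness requirement, no other term weights improve the leading constant $4/\pi^2$, and coefficient normalization reaches only logarithmic degree however the points are scaled.

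## 1 Introduction

The polynomial relations among finitely many points $X\subset\mathbb R^n$ form the vanishing ideal
$$\mathcal I(X)=\{g\in\mathbb R[x_1,\dots,x_n]\mid g(x)=0\text{ for all }x\in X\}.$$
For noisy points, one looks instead for normalized polynomials whose values on $X$ have norm at most $\epsilon$. The approximate Buchberger–Möller (ABM) algorithm [11] returns a set $G$ of such polynomials and a set $\mathcal O$ of terms that supports none.

Kera [7] introduced gradient-weighted normalization for this computation. Each term is weighted by the size of its gradient on $X$, which makes the output robust against perturbation and consistent under scaling. Since the weights adapt to the points, one may hope that every reported relation says something about them.

In this study, we ask when this hope fails. We call a polynomial *universally vanishing* if it passes the gradient-weighted vanishing test for every set of points in the cube $[-R,R]^n$. We show that these polynomials exist and that they govern the degrees the computation can reach. Let $L=\log(R/\epsilon)$. For fixed $n$ and large $L$, our results are as follows.

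- **Highest degree.** The maximum degree of an order ideal contained in $\mathcal O$, over all inputs, is $\frac4{\pi^2}L^2+O(L\log L)$ (Theorem 5.3). With at most $N$ points and $L\ll\log N\ll L^3$, the highest attainable power of a variable is asymptotic to $\frac{\sqrt8}{\pi}\sqrt{L\log N}$ (Theorem 5.4).
- **Lowest degree.** Consider the least degree of a universally vanishing polynomial, or the maximum over all inputs of the least degree in $G$. After division by $L^2$, the lower and upper limits of either quantity are $(\frac6{\pi^2}+o(1))/\log n$ as $n\to\infty$ (Theorem 6.4).
- **Other normalizations.** Suppose that the tolerance must cover the first-order effect of noise of size $\delta$ on each normalized term. Then gradient weights reach the highest degree among all term weights, up to a factor $1+o(1)$. Coefficient normalization reaches only $O(\log(R/\delta))$ at every scaling (Proposition 5.5).

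In particular, the second result limits the configuration retrieval test of [7]. A hypersurface of degree $d$ can be retrieved only if $G$ contains no polynomial of lower degree. Above our threshold, this fails for every sample, even an arbitrarily large and noiseless one.

## 2 Related Work

The spurious vanishing problem, in which a polynomial is small only because it is badly normalized, was identified in [8]. Gradient normalization [9] and gradient-weighted normalization [7, 10] address it with data-dependent norms. For the latter, the bound on the output recorded in [7] is $|\mathcal O|\le|X|$. We know of no earlier bound independent of $|X|$.

The closest result is due to Wirth, Kera, and Pokutta [14]. They consider points in $[0,1]^n$, monic polynomials with a sufficiently generous coefficient bound, and mean squared error $\psi$. They show that their algorithm stops by degree $\lceil\log_4(1/\psi)\rceil$. We borrow their idea of testing a product of univariate polynomials supported on the divisors of a term. Their estimate does not transfer, because gradient weights can be exponentially small in the degree, and Theorem 5.3 shows that a logarithmic bound is false here. For the same reason, the exponential ill-conditioning of real Vandermonde and Hankel matrices [2] does not apply.

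Our univariate tool comes from rational approximation. Refining Newman's construction [12], Ganelius [5] found points $a_j$ with $x^r\prod_{j=1}^m|(x-a_j)/(x+a_j)|\le C_re^{-\pi\sqrt{rm}}$ on $[0,1]$. Lemma 5.1 is a variant of his estimate, proved here with the uniformity we need. Interpolation at such points is studied in [13].

The factor $1/\log n$ requires a different argument. Section 6 uses the touching method for viscosity solutions [4], the quantization error of a lattice [3], and the Gaussian smoothing of the maximum familiar from online learning [1].

## 3 Preliminaries

Throughout, $X$ is a nonempty finite set of points, $g(X)$ is the vector of values of $g$ on $X$, and $\|\cdot\|$ is the Euclidean norm. We write terms as $x^a$, with degree $|a|=\sum_ka_k$, and $e_k$ denotes a unit vector. An **order ideal** is a finite set of terms closed under taking divisors. See [6] for approximate border bases.

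**Definition 3.1** ([7]). Put $w_0=0$. For $a\ne0$ and $g=\sum_ac_ax^a$, put
$$w_a(x)^2=\sum_{k:\,a_k\ge1}\frac{a_k^2}{\|a\|^2}\,(x^{a-e_k})^2,\qquad W_g(x)^2=\sum_a|c_a|^2w_a(x)^2 .$$
The **gradient-weighted norm** of $g$ is $\|g\|_{\mathrm{gw},X}=(\sum_{x\in X}W_g(x)^2)^{1/2}$.

**Definition 3.2.** A finite set $A$ of terms is **$\epsilon$-independent** on $X$ if $\|h(X)\|>\epsilon\|h\|_{\mathrm{gw},X}$ for every nonzero $h\in\operatorname{span}_{\mathbb R}(A)$.

This is the condition imposed on the order ideal of an approximate border basis in [10, Definition 3.6]. Dividing the points by $R>0$ turns $\epsilon$-independence into $(\epsilon/R)$-independence. We therefore assume from now on that
$$X\subset[-1,1]^n,\qquad L=\log(1/\epsilon).$$

The ABM algorithm with gradient-weighted normalization [7] starts with $\mathcal O=\{1\}$. It visits the terms $b=x_ko$ with $o\in\mathcal O$ in an increasing degree-compatible order. If $\mathcal O\cup\{b\}$ is $\epsilon$-independent, it appends $b$ to $\mathcal O$. Otherwise, it appends a polynomial with leading term $b$ to $G$.

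**Remark 3.3.** Let $\mathcal T_{\le d}$ be the set of terms of degree at most $d$. The description above gives three facts.

1. $\mathcal O$ is $\epsilon$-independent on $X$.
2. $G$ has no polynomial of degree at most $d$ if and only if $\mathcal T_{\le d}$ is $\epsilon$-independent on $X$.
3. $\mathcal O$ need not be an order ideal [10]. However, every term outside the largest order ideal in $\mathcal O$ is divisible by a leading term of $G$. Indeed, a minimal divisor outside $\mathcal O$ was visited and rejected.

**Other notation.** Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of "large $L$", may depend on $n$ and on other fixed parameters, but never on $X$. We put $g^*(x)=\sum_a|c_a||x^a|$. Definition 3.1 gives
$$|x^{a-e_k}|\le|a|\,w_a(x)\quad(a_k\ge1),\qquad W_g(x)\min_k|x_k|\le g^*(x).\tag{1}$$

## 4 Universally vanishing polynomials

**Definition 4.1.** A nonzero real polynomial $g$ is **universally $\epsilon$-vanishing** if $\|g(X)\|\le\epsilon\|g\|_{\mathrm{gw},X}$ for every $X$. Equivalently, $|g(x)|\le\epsilon W_g(x)$ on $[-1,1]^n$.

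**Example 4.2.** The polynomial $3x^3-2x$ is universally $\frac13$-vanishing. With $u=x^2$, the claim is $u(3u-2)^2\le u^2+\frac49$. The left side is at most $\frac{32}{81}$ on $[0,\frac23]$ and at most $u^3$ on $[\frac23,1]$. Thus $x^3$ never enters $\mathcal O$ when $\epsilon\ge\frac13$.

The support of a universally $\epsilon$-vanishing polynomial is never $\epsilon$-independent. To prove a converse, we first allow weighted points.

**Lemma 4.3.** Let $Y\subset[-1,1]^n$ be finite, with weights $\omega(y)\ge1$. Suppose that
$$\sum_{y\in Y}\omega(y)\bigl(h(y)^2-2\epsilon^2W_h(y)^2\bigr)>0$$
for all nonzero $h\in\operatorname{span}_{\mathbb R}(A)$. Then $A$ is $\epsilon$-independent on some $X$ with $|X|\le2\sum_y\omega(y)$.

*Proof.* Since $\omega\le\lceil\omega\rceil\le2\omega$, the quadratic form $\sum_y\lceil\omega(y)\rceil(h(y)^2-\epsilon^2W_h(y)^2)$ is positive definite. It remains so when each $y$ is replaced by $\lceil\omega(y)\rceil$ distinct points of the cube that are sufficiently close to $y$. ∎

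**Proposition 4.4.** If a set $A$ of $M$ terms is $\epsilon$-independent on no $X$, then $\operatorname{span}_{\mathbb R}(A)$ contains a universally $4M^{3/2}\epsilon$-vanishing polynomial.

*Proof.* Consider the quadratic forms $h\mapsto h(x)^2-2\epsilon^2W_h(x)^2$ for $x\in[-1,1]^n$. By Lemma 4.3, the convex cone they generate misses the open cone of positive definite forms. A separating functional is a nonzero positive semidefinite matrix. Writing it as the Gram matrix of vectors $u_a\in\mathbb R^M$, we obtain
$$\Bigl\|\sum_ax^au_a\Bigr\|^2\le2\epsilon^2\sum_a\|u_a\|^2w_a(x)^2\qquad(x\in[-1,1]^n).$$

Let $z\in\mathbb R^M$ be standard Gaussian. The event $\|z\|^2>2M$ has probability at most $1/2$. Each event $|\langle z,u_a\rangle|<\|u_a\|/(2M)$ has probability at most $1/(M\sqrt{2\pi})$. Hence some $z$ avoids all these events. Then $g=\sum_a\langle z,u_a\rangle x^a$ is nonzero and satisfies $g(x)^2\le16M^3\epsilon^2W_g(x)^2$. ∎

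## 5 Highest degree of order terms

### 5.1 The sharp bound

Both bounds use the same nodes. Let $0<\theta\le1$, $\Lambda\ge1$, and $0<S\le\Lambda$. Define
$$f(v)=\frac{4\theta}{\pi^2}(\Lambda-v),\qquad \Delta(\Lambda,S)=\frac4{\pi^2}(2\Lambda S-S^2),\qquad E(\Lambda,S)=\frac8{\pi^2}\Bigl(\Lambda S^2-\frac23S^3\Bigr).$$
Then $\int_0^Sf=\theta\Delta/2$ and $\int_0^Svf(v)\,dv=\theta E/4$.

Let $m=\lfloor\theta\Delta/2\rfloor$. Define $0=s_0<\dots<s_m\le S$ by $\int_{s_{j-1}}^{s_j}f=1$, and put $y_j=e^{-s_j}$. We call the intervals $[s_{j-1},s_j]$ and $[s_m,S]$ *cells*. Comparing $v$ with the endpoints of each cell gives
$$\Bigl|\sum_js_j-\theta E/4\Bigr|\le S.\tag{2}$$

We use the even kernels
$$\kappa_+(u)=\log(1+e^{-2|u|}),\qquad\kappa_-(u)=-\log(1-e^{-2|u|}),\qquad\kappa=\kappa_++\kappa_-=\log\coth|u|,$$
which decrease in $|u|$. Expanding the logarithms shows that their integrals over $\mathbb R$ are $\pi^2/12$, $\pi^2/6$, and $\pi^2/4$. It also gives $\int|u|\kappa(u)\,du<1.1$ and $\kappa(s+u)\le e^{-2u}\kappa(s)$ for $s,u>0$.

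**Lemma 5.1.** Let $q=\lceil\theta\Lambda\rceil$ and
$$P(x)=x\,(x^2-1)^q\,(x^2-e^{-2S})^q\prod_{j=0}^m(x^2-y_j^2).$$
Then $\deg P\le\theta(\Delta+4\Lambda)+7$, and
$$|x|^\theta|P(x)|\le15\Lambda e^{-\theta\Lambda}P^*(x)\qquad(e^{-S}\le|x|\le1).$$
If $S=\Lambda$, the inequality holds for all $|x|\le1$.

*Proof.* The degree is $2m+4q+3$. Let $|x|=e^{-s}$ with $s\in[0,S]$ and $P(x)\ne0$. The nonzero coefficients of $P$ alternate in sign, so
$$\log\frac{P^*(x)}{|P(x)|}=q\kappa(s)+q\kappa(S-s)+\sum_j\kappa(s-s_j).$$
We compare this with $\int_{\mathbb R}\kappa(s-v)f(v)\,dv=\theta(\Lambda-s)$, which we split into four parts.

- The range $v<0$ contributes at most $\frac{4\theta}{\pi^2}(\frac\Lambda2+\frac14)\kappa(s)\le q\kappa(s)$.
- Likewise, the range $v>S$ contributes at most $q\kappa(S-s)$.
- A cell not containing $s$ contributes at most $\kappa(s-s_j)$, where $s_j$ is its endpoint nearer to $s$. These endpoints are distinct.
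- The cell containing $s$ contributes at most $\log(2\Lambda)+2$. Here we use $f\le\Lambda$ and $\kappa(u)\le\log(1+1/|u|)\le\log(2\Lambda)+\log^+\frac1{\Lambda|u|}$.

The inequality follows because $2e^2<15$. For $|x|\le e^{-\Lambda}$, it follows from $|P|\le P^*$. ∎

**Lemma 5.2.** Let $n=1$, $\theta=1$, and $M=2m+2$. If $8Me^\Lambda\epsilon\le1$, then $\{1,x,\dots,x^{M-1}\}$ is $\epsilon$-independent on some $X$ with $|X|\le2Me^{E+4S}$.

*Proof.* Let $Y=\{\pm y_0,\dots,\pm y_m\}$, and define
$$\Pi_j=\prod_{i=0}^m\max(y_i,y_j)^2,\qquad\omega(\pm y_j)=\omega_j=y_j^{4/3}/\Pi_j^2 .$$
Since $\prod_iy_i^2\le\Pi_j\le y_j^2$, Eq. (2) gives $1\le\omega_j\le e^{E+4S}$.

Assign to each $s_i\ne s_j$ the adjacent cell on the side of $s_j$. This gives
$$\sum_{i\ne j}\kappa_\pm(s_i-s_j)\le\int_0^S\kappa_\pm(v-s_j)f(v)\,dv\le f(s_j)\int_{\mathbb R}\kappa_\pm+\frac12 .$$
Consequently,
$$\prod_i(y_j^2+y_i^2)\le2e^{1/2+\Lambda/3}\,y_j\,\omega_j^{-1/2},\qquad y_l^2\prod_{i\ne l}|y_l^2-y_i^2|\ge e^{-1/2-2\Lambda/3}\,\omega_l^{-1/2}.$$
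The Lagrange polynomial $\ell$ of the node $\pm y_l$ in $Y$ therefore satisfies
$$\ell^*(y_j)\le\frac{(y_j+y_l)y_l}{2(y_j^2+y_l^2)}\cdot\frac{\prod_i(y_j^2+y_i^2)}{y_l^2\prod_{i\ne l}|y_l^2-y_i^2|}\le2e^{1+\Lambda}y_j\sqrt{\omega_l/\omega_j}.$$

Let $h\ne0$ have degree less than $M$, and put $\|h\|_\omega^2=\sum_Y\omega h^2>0$. Interpolation and the Cauchy–Schwarz inequality give
$$\sqrt{\omega_j}\,h^*(y_j)/y_j\le2e^{1+\Lambda}\sqrt M\,\|h\|_\omega.$$
By Eq. (1), $\sum_Y\omega W_h^2\le30M^2e^{2\Lambda}\|h\|_\omega^2$. Now Lemma 4.3 applies. ∎

Let $H_n(\epsilon)$ be the largest degree of a term in an order ideal that is $\epsilon$-independent on some $X$.

**Theorem 5.3.** For every fixed $n$, as $\epsilon\to0$,
$$H_n(\epsilon)=\frac4{\pi^2}L^2+O(L\log L).$$
More precisely, the following hold for large $L$.

1. There is $D=\frac4{\pi^2}L^2+O(L\log L)$ such that the divisors of any term of degree at least $D$ support a universally $\epsilon$-vanishing polynomial. For every input, each such term is divisible by a leading term of $G$.
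2. For some input, the ABM algorithm returns an order ideal containing a term of degree at least $\frac4{\pi^2}L^2-O(L\log L)$.

*Proof.* *Proof of (1).* Let
$$S=\Lambda=L+(2n+3)\log L,\qquad D=\frac4{\pi^2}\Lambda^2+4\Lambda+7n,$$
and let $|a|\ge D$. For $k\in K=\{k\mid a_k>7\}$, choose $\theta_k$ proportional to $a_k-7$, with $\sum_K\theta_k=1$. Let $P_k$ be the polynomial of Lemma 5.1 for $\theta_k$.

Since $\sum_K(a_k-7)\ge D-7n$, we have $\deg P_k\le\theta_k(D-7n)+7\le a_k$. Thus $g=\prod_KP_k(x_k)$ is supported on divisors of $x^a$ and has degree at most $D$.

Given a point $x$ of the cube, let $j\in K$ minimize $|x_j|$. If $x_j=0$, then $g(x)=0$. Otherwise, $|x_j|\le\prod_K|x_k|^{\theta_k}$, and every term of $g$ is divisible by $x_j$. Lemma 5.1, Eq. (1), and the Cauchy–Schwarz inequality give
$$|g(x)|\le(15\Lambda)^ne^{-\Lambda}\frac{g^*(x)}{|x_j|}\le(15\Lambda)^ne^{-\Lambda}D(D+1)^{n/2}\,W_g(x).$$
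For large $L$, we have $\Lambda\le2L$ and $D+1\le L^2$. The factor in front of $W_g(x)$ is then at most $30^n\epsilon/L\le\epsilon$. The claim about $G$ follows from Remark 3.3.

*Proof of (2).* Apply Lemma 5.2 with $S=\Lambda=L-3\log L$. Its hypothesis holds because $8M\le L^3$, and $M-1>\frac4{\pi^2}\Lambda^2-1$. Place the resulting points on the first coordinate axis. Terms involving another variable vanish there and are never appended. Hence $\mathcal O=\{1,x_1,\dots,x_1^j\}$ with $j\ge M-1$. ∎

### 5.2 Dependence on the number of points

The construction above uses up to $e^{O(L^3)}$ points. The next theorem shows that an exponent of order $L^3$ is necessary, and it gives the trade-off below that size.

**Theorem 5.4.** Let $L$ be large, $1\le S\le L$, and $N=e^{E(L,S)}$. Over all inputs with $|X|\le N$, the largest $j$ such that $\mathcal O$ contains some $x_k^j$ is
$$\Delta(L,S)+O(L+S\log L).$$

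*Proof.* For the lower bound, apply Lemma 5.2 with $\Lambda=L-3\log L$ and $S'=\min(S,\Lambda)$, as in Theorem 5.3. The degree reached exceeds $\Delta(\Lambda,S')-1=\Delta(L,S)-O(S\log L)$. We have $2M\le2LS'$ and $E(\Lambda,S')\le E(L,S)-2S'^2\log L$. Hence
$$\log|X|\le\log L+5S'+E(L,S)-2S'^2\log L\le\log N .$$

For the upper bound, suppose that $x_k^j\in\mathcal O$ with $j\ge1$. Then all lower powers of $x_k$ are in $\mathcal O$. They are $\epsilon$-independent on the list of $k$-th coordinates, which we again call $X$. Rescale this list so that its largest absolute value is $1$. Independence then holds for a tolerance at least $\epsilon$, and hence for $\epsilon$.

Take $P$ from Lemma 5.1 with $\theta=1$ and $\Lambda=L+3\log L$. It is monic, so $\|P\|_{\mathrm{gw},X}\ge1$. For $|x|\ge e^{-S}$,
$$|P(x)|\le15\Lambda e^{-\Lambda}\sqrt{\deg P}\;W_P(x)\le\tfrac\epsilon2W_P(x).$$
For $|x|<e^{-S}$, Eq. (2) gives
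$$P(x)^2\le e^{-4qS}\prod_iy_i^4\le e^{-4(q-1)S-E(\Lambda,S)}\le\frac{\epsilon^2}{4N}.$$
Summing over $X$ yields $\|P(X)\|\le\epsilon\|P\|_{\mathrm{gw},X}$. Thus $j<\deg P\le\Delta(L,S)+O(L+S\log L)$. ∎

If $\log N/L\to\infty$ and $\log N/L^3\to0$, the maximum is asymptotic to $\frac{\sqrt8}\pi\sqrt{L\log N}$. If $N$ is at most polynomial in $1/\epsilon$, it is $O(L)$.

### 5.3 Comparison with other normalizations

Consider arbitrary weights $\lambda_t\ge0$, which may depend on $X$, and let $\|\sum_tc_tt\|_\lambda^2=\sum_tc_t^2\lambda_t^2$. Coefficient normalization on the scaled points $\alpha X$, with $\alpha>0$, corresponds to $\lambda_t=\alpha^{-\deg t}$.

Tolerances for different norms are not directly comparable, so we compare them at a common noise level $\delta\in(0,1)$. Moving each point by $\delta$ can change $t(X)$ by $\delta\|\nabla t(X)\|$ to first order, where $\nabla t(X)$ lists the gradients at all points. We require the tolerance to cover this change:
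$$\delta\|\nabla t(X)\|\le\epsilon\lambda_t\qquad(t\in\mathcal O).\tag{3}$$

**Proposition 5.5.** Let $\mathcal O$ be an order ideal satisfying Eq. (3). Suppose that $\|h(X)\|>\epsilon\|h\|_\lambda$ for all nonzero $h\in\operatorname{span}_{\mathbb R}(\mathcal O)$.

1. Every term of $\mathcal O$ has degree at most $H_n(\delta)$. Gradient weights attain this bound up to a factor $1+o(1)$ as $\delta\to0$.
2. If $\lambda_t=\alpha^{-\deg t}$, every term of $\mathcal O$ has degree at most $4\log_2(1/\delta)+6n$.

*Proof.* *Proof of (1).* Since $\|t\|_{\mathrm{gw},X}\le\|\nabla t(X)\|$, Eq. (3) gives $\epsilon\|h\|_\lambda\ge\delta\|h\|_{\mathrm{gw},X}$. Hence $\mathcal O$ is $\delta$-independent.

Conversely, $\|\nabla t(X)\|\le\deg(t)\|t\|_{\mathrm{gw},X}$. For $\epsilon=\delta\log^2(1/\delta)$, the order ideal of Theorem 5.3(2) therefore satisfies Eq. (3) with gradient weights.

*Proof of (2).* Let $1\ne x^a\in\mathcal O$. For $a_k\ge1$, put $m_k=\lfloor(a_k-1)/2\rfloor$, and let
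$$h=\prod_{k:\,a_k\ge1}\alpha x_k(\alpha^2x_k^2-1)^{m_k}.$$
Then $\|h\|_\lambda^2=\prod_k\binom{2m_k}{m_k}\ge2^{\sum m_k}$.

Since $|u^2-1|\le\max(1,u^2)$, the value $|h(x)|$ is bounded by a sum of at most $2^n$ expressions $|t(x)|/\lambda_t$ with $1\ne t\in\mathcal O$. Each such term satisfies $\|t(X)\|\le\|\nabla t(X)\|\le\epsilon\lambda_t/\delta$. Hence $2^{\sum m_k/2}<2^n/\delta$. Finally, $|a|\le2\sum m_k+2n$. ∎

Thus no choice of scaling factor lets coefficient normalization match gradient weights in this comparison.

## 6 Lowest degree of basis polynomials

Let $U_n(\epsilon)$ be the least degree of a universally $\epsilon$-vanishing polynomial. Let $I_n(\epsilon)$ be the maximum, over all $X$, of the least degree in $G$. By Remark 3.3, $I_n(\epsilon)$ is the least $d$ such that $\mathcal T_{\le d}$ is $\epsilon$-independent on no $X$.

For large $L$, Theorem 5.3 gives $|\mathcal T_{\le I_n(\epsilon)}|\le L^{2n}$. Proposition 4.4 then yields
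$$U_n(4L^{3n}\epsilon)\le I_n(\epsilon)\le U_n(\epsilon).\tag{4}$$
For $n=1$, both quantities are asymptotic to $\frac4{\pi^2}L^2$. We now determine their behavior in high dimension.

### 6.1 Upper bound

For a positive semidefinite matrix $Q$, write $Q[\theta]=\theta^\top Q\theta$ and define
$$\operatorname{err}(Q)=\mathbb E_\theta\inf_{z\in\pi\mathbb Z^n}Q[\theta-z],\qquad\theta\text{ uniform on }[0,\pi]^n .$$
This quantization error is monotone, positively homogeneous, and superadditive. It will measure the cancellation in a polynomial whose coefficients have a Gaussian profile. We first construct a convex function with a small gradient whose Hessian has a large quantization error.

**Lemma 6.1.** Fix $0<\eta<1/2$, and let $c_n=\frac{6(1+3\eta)^2}{(1-\eta)\pi^2\log n}$. For all large $n$, there are $\delta>0$ and a smooth $\varphi:\mathbb R^n\to\mathbb R$ with $\nabla^2\varphi\succeq\delta I$ such that, for $v\in[-2,0]^n$:

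1. $\partial_k\varphi(v)\ge\delta$ for all $k$, and $\sum_k\partial_k\varphi(v)\le c_n$;
2. $\frac12\operatorname{err}(\nabla^2\varphi(v))+\|v\|_\infty\ge1+\eta/2$.

*Proof.* *Step 1: a family of quadratic forms.* For $u\in(0,\infty)^n$, let
$$Q_u[\theta]=\sum_{i<j}u_iu_j(\theta_i-\theta_j)^2=\|u\|_1\min_{\tau\in\mathbb R}\sum_ku_k(\theta_k-\tau)^2 .$$
The Fourier series $\operatorname{dist}(y,\pi\mathbb Z)^2=\frac{\pi^2}{12}+\sum_{l\ge1}(-1)^ll^{-2}\cos2ly$ gives
$$\inf_{z\in\pi\mathbb Z^n}Q_u[\theta-z]\ge\|u\|_1\Bigl(\frac{\pi^2}{12}\|u\|_1-\sum_{l\ge1}\frac1{l^2}\Bigl|\sum_ku_ke^{2il\theta_k}\Bigr|\Bigr).$$
Each absolute value has expectation at most $\|u\|$. Also, $\operatorname{tr}Q_u\le\|u\|_1^2$. Therefore
$$\operatorname{err}(Q_u)\ge\frac{\pi^2}{12}\bigl(\|u\|_1^2-2\|u\|_1\|u\|\bigr)\ge\frac{\pi^2}{12}\Bigl((1-\eta)\operatorname{tr}Q_u-\frac{\|u\|^2}\eta\Bigr).\tag{5}$$

*Step 2: the smoothed maximum.* Let $\Phi_t(v)=\mathbb E\max_k(v_k+\sqrt tZ_k)$, where the $Z_k$ are independent standard Gaussians. Let $F_k$ be the distribution function of $v_k+\sqrt tZ_k$. Put $F=\prod_kF_k$ and $u_k=F_k'/F_k$.

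The derivatives $\partial_k\Phi_t=\int u_kF\,dz$ are the probabilities that each index attains the maximum, so they sum to $1$. For $i\ne j$, we have $\partial_i\partial_j\Phi_t=-\int u_iu_jF\,dz$. Hence
$$\nabla^2\Phi_t=\int Q_{u(z)}F(z)\,dz.$$

The function $u_k$ decreases because $F_k$ is log-concave, and $F/F_k$ increases. Chebyshev's association inequality for the density $F_k'$ gives
$$\int\|u\|^2F\,dz=\sum_k\int u_k\frac F{F_k}F_k'\,dz\le\sum_k\Bigl(\int u_kF_k'\,dz\Bigr)\partial_k\Phi_t=\frac C{\sqrt t},$$
where $C$ is a finite absolute constant. Eq. (5), superadditivity, and the heat equation $\operatorname{tr}\nabla^2\Phi_t=2\partial_t\Phi_t$ now give
$$\frac12\operatorname{err}(\nabla^2\Phi_t)\ge\frac{\pi^2}{12}\Bigl((1-\eta)\partial_t\Phi_t-\frac C{2\eta\sqrt t}\Bigr).\tag{6}$$

*Step 3: integration in $t$.* Let $\mu_n=\mathbb E\max_kZ_k$, so that $\mu_n\sim\sqrt{2\log n}$. Define
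$$\varphi_0=\frac{12}{(1-\eta)\pi^2}\int_{t_0}^{t_1}\Phi_t\,dt,\qquad\sqrt{t_0}=\frac\eta{\mu_n},\qquad\sqrt{t_1}=\frac{1+2\eta}{\mu_n}.$$
This function is smooth and convex. Its partial derivatives are nonnegative, and their sum is a constant less than $c_n$ for large $n$.

For $v\in[-2,0]^n$, we have $\Phi_{t_1}(v)\ge1+2\eta-\|v\|_\infty$ and $\Phi_{t_0}(v)\le\eta$. Integrating Eq. (6) gives
$$\frac12\operatorname{err}(\nabla^2\varphi_0(v))\ge1+\eta-\|v\|_\infty-\frac{C\sqrt{t_1}}{\eta(1-\eta)}.$$
The last fraction is at most $\eta/2$ for large $n$. Take $\varphi=\varphi_0+\frac\delta2\sum_k(v_k+3)^2$ with $\delta$ sufficiently small. ∎

**Proposition 6.2.** Let $\eta$ and $n$ be as in Lemma 6.1, and fix $c>c_n$. Then $I_n(\epsilon)\le cL^2$ for large $L$.

*Proof.* Let $d=\lfloor cL^2\rfloor$, and suppose that $\mathcal T_{\le d}$ is $\epsilon$-independent on $X$. We construct a polynomial that violates independence.

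*Step 1: the norms of terms.* For $x\in X$, put $\tilde x_k=\max(|x_k|,\epsilon/d)$. Define
$$\psi(a)=\frac12\log\sum_{x\in X}\tilde x^{2a}\qquad(a\in\mathbb R^n).$$
This function is smooth and convex, and $\nabla\psi\in[-2L,0]^n$.

For $x^a\in\mathcal T_{\le d}$ with $a_k\ge1$, independence and Eq. (1) give $\|x^a(X)\|\ge(\epsilon/d)\|x^{a-e_k}(X)\|$. Expand the right side of $\tilde x^{2a}\le\prod_k(x_k^{2a_k}+(\epsilon/d)^{2a_k})$, sum over $X$, and apply this inequality repeatedly to each of the $2^n$ sums. We obtain
$$e^{\psi(a)}\le2^{n/2}\|x^a(X)\|\qquad(x^a\in\mathcal T_{\le d}).\tag{7}$$

*Step 2: a touching point.* The map $\nabla\varphi$ is a diffeomorphism of $\mathbb R^n$, and the Legendre transform $\beta$ of $\varphi$ is smooth and superlinear. Thus $\psi(a)-L^3\beta(a/L^2)$ attains its maximum at some $p\in\mathbb R^n$. At this point,
$$\nabla\psi(p)=Lv,\qquad p=L^2\nabla\varphi(v),\qquad\text{for some }v\in[-2,0]^n .$$
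Put $Q=\nabla^2\varphi(v)$. All estimates below are uniform because $v$ lies in a compact set.

Let $B$ be the closed ball of radius $J=L^{5/4}$ about $0$. By Lemma 6.1(1), the points of $p+B$ have coordinates at least $1$ and coordinate sum at most $d$. Maximality of $p$ and Taylor's formula for $\beta$ give
$$\psi(p+h)\le\psi(p)+L\langle v,h\rangle+\frac{Q^{-1}[h]}{2L}+O(L^{3/4})\qquad(h\in B).\tag{8}$$

*Step 3: the test polynomial.* Choose $\theta$ with $\min_{z\in\pi\mathbb Z^n}Q[\theta-z]\ge\operatorname{err}(Q)$. Put $\nu=\eta/4$ and $\gamma=\operatorname{err}(Q)/(2+2\nu)$. Define
$$C_\nu(h)=\exp\Bigl(-L\langle v,h\rangle-\frac{1+\nu}{2L}Q^{-1}[h]\Bigr),\qquad g=\sum_{a\in\mathbb Z^n\cap(p+B)}e^{i\langle\theta,a\rangle}C_\nu(a-p)\,x^a .$$
Let $C_0$ be the same expression with $\nu=0$. Write $|x|^b=\prod_k|x_k|^{b_k}$, and let $V(x)=\max_{h\in B}C_0(h)|x|^{p+h}$. We claim that
$$|g(x)|\le L^{O(1)}e^{-\gamma L}V(x).\tag{9}$$

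If a coordinate of $x$ is zero, then $g(x)=0$. Otherwise, $h\mapsto C_\nu(h)|x|^{p+h}$ is a Gaussian function with covariance $\Sigma=LQ/(1+\nu)$ and some center $h_0$.

Suppose that $\|h_0\|>J/2$. The maximum of this Gaussian over $B$ is attained at $h_0$ or on the boundary, and hence at a point of norm greater than $J/2$. There, $C_\nu/C_0\le e^{-\Omega(L^{3/2})}$. Every summand of $g(x)$ thus has modulus at most $e^{-\Omega(L^{3/2})}V(x)$, which gives Eq. (9).

Suppose that $\|h_0\|\le J/2$. The peak of the Gaussian is then at most $V(x)$. Extending the sum to all of $\mathbb Z^n$ changes it by at most $e^{-\Omega(L^{3/2})}V(x)$. The signs of the coordinates of $x$ shift $\theta$ by an element of $\pi\mathbb Z^n$. By Poisson summation, the modulus of the extended sum is at most
$$V(x)\sqrt{\det(2\pi\Sigma)}\sum_{z\in\pi\mathbb Z^n}e^{-\Sigma[\theta-z]/2}\le L^{O(1)}e^{-\gamma L}V(x).$$
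For the last inequality, write $L=(L-1)+1$ in the exponent and use $Q\succeq\delta I$. This proves Eq. (9).

*Step 4: comparison of norms.* Replacing $|x|$ by $\tilde x$ can only increase $V$. The logarithm of $C_0(h)\tilde x^{p+h}$ is $O(L)$-Lipschitz on $B$. Up to a constant factor, we may therefore maximize over a fixed $(1/L)$-net of $B$, which has $L^{O(1)}$ points. Summing the square of Eq. (9) over $X$ and applying Eq. (8) at the net points gives
$$\|g(X)\|\le\exp\bigl(\psi(p)-\gamma L+o(L)\bigr).$$

Let $a$ be a lattice point nearest to $p$, and choose $k$ with $-v_k=\|v\|_\infty$. Convexity gives $\psi(a-e_k)\ge\psi(p)+L\langle v,a-p\rangle+L\|v\|_\infty$. By Eqs. (1) and (7),
$$\|g\|_{\mathrm{gw},X}\ge C_\nu(a-p)\,\frac{\|x^{a-e_k}(X)\|}d\ge\exp\bigl(\psi(p)+L\|v\|_\infty-o(L)\bigr).$$

Independence, applied to the real and imaginary parts of $g$, gives $\|g(X)\|\ge e^{-L}\|g\|_{\mathrm{gw},X}$. Hence $\gamma+\|v\|_\infty\le1+o(1)$. However, Lemma 6.1(2) gives $\gamma+\|v\|_\infty\ge(1+\eta/2)/(1+\eta/4)>1$. This is a contradiction for large $L$. ∎

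### 6.2 Lower bound

We recover a coefficient of a polynomial from its real values by rotating gamma integrals. Rotating a coordinate through an angle $\theta_k$ costs an exponent proportional to $\theta_k^2$. One additional rotation, common to all coordinates, reduces the average squared angle from $\pi^2/4$ to $\pi^2/12$. This matches the constant in Eq. (5).

**Proposition 6.3.** Fix $n\ge1$ and $\eta>0$, and let $\ell=\log(1+n/\eta)$. For all large $d$, if a universally $\epsilon$-vanishing polynomial has degree at most $d$, then
$$L\le\Bigl(\pi\sqrt{(1+\eta)\ell/6}+3\Bigr)\sqrt d .$$

*Proof.* Let $g=\sum_bc_bx^b$ be such a polynomial. Put
$$T=\pi\sqrt{\frac{(1+\eta)d}{24\ell}},\qquad q=\frac{\eta d}n,\qquad\rho=\sqrt d .$$

*Step 1: rotated measures.* For $\theta\in[-\frac\pi2,\frac\pi2]^n$ and $\tau\in[-\frac\pi2,\frac\pi2]$, define a complex measure on $(r,t)\in\mathbb R\times(0,\infty)^n$ by
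$$d\mu_{\theta,\tau}=e^{-\rho(r-i\tau)^2/2}\,dr\prod_ke^{-iq\theta_k}\,t_k^{Tq-1}\exp\bigl(-t_ke^{-i\theta_k/T}\bigr)\,dt_k .$$
Let $\xi_k=A\lambda_ke^rt_k^T$, where $A>0$ and $\lambda\in[1,e]^n$ are chosen below. Put $m_b=\int\xi^b\,d\mu_{0,0}>0$. For $|b|\le d$, the gamma and Gaussian integrals give
$$\int\xi^b\,d\mu_{\theta,\tau}=m_b\,e^{i\langle b,\theta\rangle+i|b|\tau},\tag{10}$$
$$\int\xi^b\,d|\mu_{\theta,\tau}|=m_b\,e^{\rho\tau^2/2}\prod_k\Bigl(\cos\frac{\theta_k}T\Bigr)^{-T(b_k+q)}\le m_b\exp\Bigl(\frac{\pi^2\rho}8+\sum_k\frac{(b_k+q)\theta_k^2}{2T}+O(1)\Bigr).\tag{11}$$

*Step 2: restriction to the cube.* Normalize $\xi^b\,d|\mu_{\theta,\tau}|$ to a probability measure. Then $t_k$ has a gamma distribution with shape $T(b_k+q)=\Omega(d^{3/2})$ and rate $1-O(1/d)$. The variable $r$ is Gaussian with mean $|b|/\rho\in[0,\sqrt d]$ and variance $1/\rho$. By Chernoff's bound, outside an event of probability $e^{-\Omega(d)}$,
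$$t_k=T(b_k+q)\bigl(1+O(d^{-1/4})\bigr)\quad\text{for all }k,\qquad\bigl|r-|b|/\rho\bigr|\le d^{1/4}.$$

Since $(d+q)/q=e^\ell$, we can choose $A$, independently of $b,\theta,\tau,\lambda$, so that these conditions imply
$$\xi\in[e^{-S},1]^n,\qquad S=T\ell+\sqrt d+O(d^{1/4}).$$
For such $\xi$ and any signs $\sigma\in\{\pm1\}^n$, applied coordinatewise, Eq. (1) gives $|g(\sigma\xi)|\le\epsilon e^Sg^*(\xi)$. Elsewhere, we use $|g(\sigma\xi)|\le g^*(\xi)$. Thus
$$\Bigl|\int g(\sigma\xi)\,d\mu_{\theta,\tau}\Bigr|\le\bigl(\epsilon e^S+e^{-\Omega(d)}\bigr)\sum_b|c_b|\int\xi^b\,d|\mu_{\theta,\tau}|.\tag{12}$$

*Step 3: a dominant coefficient.* Let $m_b^0$ be the value of $m_b$ for $\lambda=(1,\dots,1)$. Choose $a$ to maximize $|c_a|m_a^0e^{\|a\|^2/(2d)}$, and set $\lambda_k=e^{a_k/d}$. Then $c_a\ne0$ and $m_b=m_b^0e^{\langle a,b\rangle/d}$, so
$$|c_b|m_b\le|c_a|m_a\,e^{-\|b-a\|^2/(2d)}.\tag{13}$$
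A Fourier coefficient is bounded by the supremum norm. Hence some $y\in\mathbb R^n$ satisfies
$$|c_a|m_a\le\Bigl|\sum_bc_bm_be^{i\langle b,y\rangle}\Bigr|.\tag{14}$$

*Step 4: the common rotation.* The average of $\operatorname{dist}(y_k-\tau,\pi\mathbb Z)^2$ over $\tau\in[-\frac\pi2,\frac\pi2]$ is $\pi^2/12$. We can therefore write $y_k=\tau+\theta_k+\pi z_k$, with $z_k\in\mathbb Z$ and $|\tau|,|\theta_k|\le\pi/2$, so that
$$\sum_k\frac{(a_k+q)\theta_k^2}{2T}\le\frac{\pi^2(1+\eta)d}{24T}=T\ell .$$
Take $\sigma_k=(-1)^{z_k}$. By Eq. (10), the right side of Eq. (14) equals the left side of Eq. (12).

Replacing $a$ by $b$ in the last display increases the sum by at most $\pi^2\|b-a\|_1/(8T)$. Moreover,
$$\frac{\pi^2\|b-a\|_1}{8T}-\frac{\|b-a\|^2}{2d}\le O(d/T^2)=O(1).$$
Combining Eqs. (11)–(14) and dividing by $|c_a|m_a$ gives
$$1\le O(d^n)\bigl(\epsilon e^S+e^{-\Omega(d)}\bigr)\exp\bigl(T\ell+\pi^2\sqrt d/8\bigr).$$
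The contribution of $e^{-\Omega(d)}$ tends to zero. Hence $L\le2T\ell+(1+\pi^2/8)\sqrt d+O(d^{1/4})$. The claim follows because $1+\pi^2/8<3$. ∎

### 6.3 The threshold in high dimension

**Theorem 6.4.** For every $n$, the ratios $U_n(\epsilon)/L^2$ and $I_n(\epsilon)/L^2$ have a common lower limit $c_n^-$ and a common upper limit $c_n^+$ as $\epsilon\to0$. They satisfy $0<c_n^-\le c_n^+\le4/\pi^2$ and $c_1^\pm=4/\pi^2$. Furthermore,
$$\lim_{n\to\infty}c_n^-\log n=\lim_{n\to\infty}c_n^+\log n=\frac6{\pi^2}.$$

*Proof.* Replacing $\epsilon$ by $4L^{3n}\epsilon$ is a continuous change of parameter that multiplies $L$ by $1+o(1)$. Hence Eq. (4) shows that the two ratios have the same lower and upper limits.

We have $I_n\le H_n+1$, with equality for $n=1$. Theorem 5.3 thus gives $c_n^+\le4/\pi^2$ and $c_1^\pm=4/\pi^2$.

Fix $0<\eta<1/2$. Proposition 6.3 for all $n$, and Proposition 6.2 for large $n$, give
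$$c_n^-\ge\Bigl(\pi\sqrt{(1+\eta)\log(1+n/\eta)/6}+3\Bigr)^{-2},\qquad c_n^+\le\frac{6(1+3\eta)^2}{(1-\eta)\pi^2\log n}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

**Remark 6.5.** The order ideal $\mathcal T_{\le I_n(\epsilon)-1}$ is $\epsilon$-independent on some $X$, and every $\epsilon$-independent order ideal lies in $\mathcal T_{\le H_n(\epsilon)}$. For fixed $n$, the largest $\epsilon$-independent order ideal therefore has $\Theta(L^{2n})$ terms.

## 7 Conclusion

We showed that some polynomials pass the gradient-weighted vanishing test on every set of points in a cube, and that they determine the degrees available to approximate border basis computation. In every fixed dimension, the highest attainable degree of an order ideal is asymptotic to $\frac4{\pi^2}\log^2(R/\epsilon)$. The first unavoidable relation appears earlier in high dimension, with a constant asymptotic to $6/(\pi^2\log n)$.

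These results are asymptotic and concern the most favorable point sets. We did not determine $c_n^\pm$ for any fixed $n\ge2$, and we did not prove that $c_n^-=c_n^+$ there.
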